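\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}

\title{On Random Test Boxes and the Star Discrepancy of Negatively Dependent Sampling Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the probabilistic star discrepancy bound of Wnuk, Gnewuch, and Hebbinghaus for sampling schemes that are $\gamma$-negatively dependent with respect to boxes anchored at the origin. The theorem is obtained with its original constants, for every dimension and every number of points.

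The proof needs no $\delta$-covers or bracketing numbers. It uses a single random test box, which detects the star discrepancy of any point set in dimension $d$, up to an error $\delta\in(0,1)$, with probability at least $(\delta/2)^d$.
\end{abstract}

\section{Introduction}

Monte Carlo and randomized quasi-Monte Carlo methods approximate an integral over $[0,1)^d$ by the average of the integrand over $N$ random points. By the Koksma--Hlawka inequality, the error is at most the variation of the integrand times the star discrepancy of the points. In high dimensions one therefore wants discrepancy bounds that are explicit in both $N$ and $d$, and one wants them also for dependent points such as Latin hypercube samples.

For independent points, Heinrich, Novak, Wasilkowski, and Wo\'zniakowski \cite{HNWW01} proved a bound of order $\sqrt{d/N}$. Gnewuch and Hebbinghaus \cite{GH21} extended it to points that are negatively dependent with respect to differences of anchored boxes. Wnuk, Gnewuch, and Hebbinghaus \cite[Theorem~3.1]{WGH20} assumed negative dependence only for the anchored boxes themselves, and obtained a bound of order $\sqrt{(d/N)\log(e+N/d)}$ with explicit constants. This last theorem is the subject of the present note.

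Its proof follows the method of \cite{DGS05,Gne08}: the anchored boxes are approximated by a finite family, called a $\delta$-cover, and a union bound is taken over this family. The difficult step is to construct a cover with at most $(C/\delta)^d$ elements, where $C$ is independent of $d$. In \cite{WGH20} this step is quoted from Gnewuch \cite{Gne08}. Smaller or simpler covers have since become available through the work of Gnewuch, Pasing, and Wei{\ss} \cite{GPW21}, of Gnewuch \cite{Gne24}, who analyzed a construction of Thi\'emard \cite{Thi01}, and of Suzuki \cite{Suz26}.

We show that no cover is needed. If the discrepancy of one test box is large, then so is the discrepancy of a whole interval of test boxes. Under a suitable product measure, the mass of this interval is estimated by multiplying $d$ one-dimensional masses. Fubini's theorem then takes the place of the union bound.

The ingredients have predecessors. Comparing the supremum of the discrepancy function with its Lebesgue averages is a classical idea, see \cite{NTT90} and, in high dimensions, \cite{HNWW01,Gne05}. Test boxes whose side lengths have density $d\,s^{d-1}$ were used by Gnewuch, Wahlstr\"om, and Winzen \cite{GWW12} in a randomized algorithm. The closest earlier work is that of Suzuki \cite[Section~3.1]{Suz26}. He showed that, under this distribution, the boxes lying between two nested boxes with volume difference $\delta$ have mass at most $\delta^d$, with equality if the two boxes are homothetic. He deduced lower bounds for bracketing numbers. Our contribution is to add an atom at $1$ in each coordinate, so that a reverse inequality holds for dilations truncated at the boundary of the cube, and to use the resulting measure directly in place of a cover.

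Section~\ref{SECT2} contains the definitions and the standard tail estimate for one fixed box. In Section~\ref{SECT3} we state and prove the discrepancy bound. Section~\ref{SECT4} compares the argument with those based on covers and is not needed for the proof.

We use the following notation. We write $[N]=\{1,\ldots,N\}$, and $\log$ is the natural logarithm. Inequalities between vectors are meant coordinatewise, and $[x,z]$ and $[x,z)$ denote the corresponding products of intervals. For $x\in[0,1]^d$, the box $[0,x)$ has volume $V(x):=x_1\cdots x_d$. As in \cite{WGH20}, we put $\mathcal{C}_0^d:=\{[0,x)\mid x\in[0,1)^d\}$. Points are counted with multiplicity.

\section{Review of Negative Dependence and Discrepancy}\label{SECT2}

\subsection{Negatively Dependent Sampling Schemes}

\begin{definition}
A \emph{sampling scheme} is an exchangeable family $\mathcal{P}=(p_j)_{j=1}^N$ of random points, each uniformly distributed in $[0,1)^d$. For $\gamma\ge1$ it is called \emph{$\mathcal{C}_0^d$-$\gamma$-negatively dependent} if, for all $y\in[0,1)^d$ and all $u\subseteq[N]$,
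\begin{align}
\Prob\big(p_j\in[0,y)\text{ for all }j\in u\big)&\le\gamma\,V(y)^{|u|},\label{upper}\\
\Prob\big(p_j\notin[0,y)\text{ for all }j\in u\big)&\le\gamma\,(1-V(y))^{|u|}.\label{lower}
\end{align}
\end{definition}

Both inequalities then hold for all $y\in[0,1]^d$, because the boxes $[0,(1-\frac1n)y)$ increase to $[0,y)$ as $n\to\infty$. Exchangeability will not be used.

\subsection{The Discrepancy of a Fixed Test Box}

For a point set $P=(p_j)_{j=1}^N$ in $[0,1)^d$, the signed \emph{discrepancy function} and the \emph{star discrepancy} are
\[
\Delta_P(y):=\frac1N\sum_{j=1}^N\one_{[0,y)}(p_j)-V(y),
\qquad
D_N^*(P):=\sup_{y\in[0,1]^d}|\Delta_P(y)|.
\]
The first is jointly measurable in $(P,y)$. The second is measurable in $P$, since the supremum may be restricted to rational $y$.

The following version of Hoeffding's inequality \cite{Hoe63} is well known, and the argument goes back to Panconesi and Srinivasan \cite{PS97}. We include it for completeness.

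\begin{lemma}\label{FixedBox}
Let $\mathcal{P}=(p_j)_{j=1}^N$ be a $\mathcal{C}_0^d$-$\gamma$-negatively dependent sampling scheme. For all $y\in[0,1]^d$ and $t>0$,
\[
\Prob\big(|\Delta_{\mathcal{P}}(y)|>t\big)\le2\gamma e^{-2Nt^2}.
\]
\end{lemma}

\begin{proof}
Put $T_j=\one_{[0,y)}(p_j)$ and $v=V(y)$, and let $s>0$. Expanding the product and applying \eqref{upper} to each term gives
\[
\E\,e^{s\sum_jT_j}=\E\prod_{j=1}^N\big(1+(e^s-1)T_j\big)
\le\gamma\big(1+(e^s-1)v\big)^N\le\gamma e^{N(sv+s^2/8)}.
\]
The last step holds because $h(s)=\log(1+(e^s-1)v)$ satisfies $h(0)=0$, $h'(0)=v$, and $h''=h'(1-h')\le\frac14$. Markov's inequality with $s=4t$ yields $\Prob(\Delta_{\mathcal{P}}(y)>t)\le\gamma e^{-2Nt^2}$. For the other tail, replace $T_j$ and $v$ by $1-T_j$ and $1-v$, and use \eqref{lower}.
\end{proof}

\section{The Probabilistic Bound on the Star Discrepancy}\label{SECT3}

Statements \eqref{BoundC} and \eqref{BoundTheta} below form \cite[Theorem~3.1]{WGH20}.

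\begin{theorem}\label{Main}
Let $d,N\in\N$ and $\rho\ge0$, and suppose that the sampling scheme $\mathcal{P}=(p_j)_{j=1}^N$ in $[0,1)^d$ is $\mathcal{C}_0^d$-$e^{\rho d}$-negatively dependent. Then
\begin{equation}\label{Tail}
\Prob\big(D_N^*(\mathcal{P})>t+\delta\big)\le2e^{\rho d}\Big(\frac2\delta\Big)^de^{-2Nt^2}
\qquad\text{for all }t,\delta>0.
\end{equation}
In particular, put
\[
\xi=\max\Big\{1,\log\frac Nd\Big\},\qquad
\eta=6e\,\max\Big\{1,\frac{N}{2d\log(6e)}\Big\}^{1/2}.
\]
Then for every $c>0$,
\begin{equation}\label{BoundC}
\Prob\bigg(D_N^*(\mathcal{P})\le c\sqrt{\frac{d\,\xi}{N}}\bigg)
\ge1-2e^{\left(-\frac12(c^2-1)\xi+\rho+\log\left(2e\left(\frac2c+1\right)\right)\right)d},
\end{equation}
and for every $\theta\in(0,1)$,
\begin{equation}\label{BoundTheta}
\Prob\bigg(D_N^*(\mathcal{P})\le\sqrt{\frac2N}\sqrt{d\log\eta+\rho d+\log\frac{2}{1-\theta}}\bigg)\ge\theta.
\end{equation}
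\end{theorem}

We first define the random test box. Let $\nu$ be the probability measure on $[0,1]$ with an atom of mass $\frac12$ at $1$ and with
\[
\nu([\alpha,\beta])=\tfrac12(\beta^d-\alpha^d)\qquad\text{for }0\le\alpha\le\beta<1.
\]
The corner $y$ of the test box $[0,y)$ is drawn from the product measure $\mu:=\nu^{\otimes d}$.

\begin{lemma}\label{RandomBox}
Let $P$ be an $N$-point set in $[0,1)^d$, and let $t,\delta>0$. If $D_N^*(P)>t+\delta$, then
\[
\mu\big(\{y\in[0,1]^d: |\Delta_P(y)|>t\}\big)\ge(\delta/2)^d.
\]
\end{lemma}

\begin{proof}
Choose $x$ with $|\Delta_P(x)|>t+\delta$. The box $[0,x)$ is not empty, so all $x_i$ are positive. Dilate it inside the cube by setting
\[
x_i(r):=\min\{1,rx_i\},\qquad v(r):=V(x(r))\qquad(r\ge0).
\]
Then $x(1)=x$, and $v$ is continuous and nondecreasing, with $v(0)=0$ and $v(r)=1$ for large $r$. We choose $0<a<b$ with $v(b)-v(a)=\delta$ as follows.
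\begin{itemize}
\item If $\Delta_P(x)>t+\delta$, then $v(1)<1-\delta$, so we can take $a=1$. For $y\in[x(a),x(b)]$ we have $[0,y)\supseteq[0,x)$ and $V(y)\le V(x)+\delta$. Hence $\Delta_P(y)\ge\Delta_P(x)-\delta>t$.
\item If $\Delta_P(x)<-t-\delta$, then $v(1)>\delta$, so we can take $b=1$. For $y\in[x(a),x(b)]$ we have $[0,y)\subseteq[0,x)$ and $V(y)\ge V(x)-\delta$. Hence $\Delta_P(y)\le\Delta_P(x)+\delta<-t$.
\end{itemize}

It remains to estimate the mass of $[x(a),x(b)]$. Put $q=(a/b)^d$. For each $i$ we have $x_i(a)\ge\frac ab\,x_i(b)$, with equality if $x_i(b)<1$. It follows that $v(a)\ge q\,v(b)$ and that
\[
\nu\big([x_i(a),x_i(b)]\big)\ge\tfrac12(1-q)\,x_i(b)^d.
\]
Indeed, the two sides are equal if $x_i(b)<1$, and otherwise the interval contains the atom. Multiplying over $i$, we obtain
\[
\mu\big([x(a),x(b)]\big)\ge\Big(\frac{(1-q)\,v(b)}{2}\Big)^d
\ge\Big(\frac{v(b)-v(a)}{2}\Big)^d=\Big(\frac\delta2\Big)^d.\qedhere
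\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
By Lemma~\ref{RandomBox}, Fubini's theorem, and Lemma~\ref{FixedBox},
\begin{align*}
(\delta/2)^d\,\Prob\big(D_N^*(\mathcal{P})>t+\delta\big)
&\le\E\,\mu\big(\{y:|\Delta_{\mathcal{P}}(y)|>t\}\big)\\
&=\int_{[0,1]^d}\Prob\big(|\Delta_{\mathcal{P}}(y)|>t\big)\,\mu(\mathrm{d}y)
\le2e^{\rho d}e^{-2Nt^2}.
\end{align*}
This is \eqref{Tail}. For $\epsilon>0$ and $t=\delta=\epsilon/2$ it reads
\begin{equation}\label{TailEps}
\Prob\big(D_N^*(\mathcal{P})>\epsilon\big)\le2e^{\rho d}(4/\epsilon)^de^{-N\epsilon^2/2}.
\end{equation}

For \eqref{BoundC}, take $\epsilon=c\sqrt{d\xi/N}$. Since $\xi\ge1$ and $N/d\le e^{\xi}$, we have $4/\epsilon\le(4/c)e^{\xi/2}$. Thus the right-hand side of \eqref{TailEps} is at most
\[
2e^{\left(-\frac12(c^2-1)\xi+\rho+\log\frac4c\right)d},
\]
and \eqref{BoundC} follows from $\frac4c<2e(\frac2c+1)$.

For \eqref{BoundTheta}, let $\epsilon$ be the bound on $D_N^*(\mathcal{P})$ stated there. The right-hand side of \eqref{TailEps} then equals $(1-\theta)\big(4/(\epsilon\eta)\big)^d$. The two terms of the maximum defining $\eta$ give, in turn,
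\[
\epsilon\ge\sqrt{\frac{2d\log(6e)}{N}}\ge\frac{6e}{\eta}.
\]
Hence $\epsilon\eta>4$, which proves \eqref{BoundTheta}.
\end{proof}

\section{Relations to Proofs Based on Covers}\label{SECT4}

A finite set $\Gamma\subset[0,1]^d$ is a \emph{$\delta$-cover} if every point of the cube lies in an interval $[x,z]$ with $x,z\in\Gamma\cup\{0\}$ and $V(z)-V(x)\le\delta$. A union bound over $\Gamma$ gives \eqref{Tail} with $|\Gamma|$ in place of $(2/\delta)^d$. Both approaches use Lemma~\ref{FixedBox}. Lemma~\ref{RandomBox} replaces the three remaining steps: constructing $\Gamma$, counting its elements, and approximating the star discrepancy on it.

\begin{remark}
The proof in \cite{WGH20} uses $|\Gamma|\le(2e)^d(1+\delta^{-1})^d$. This estimate comes from the induction on the dimension in \cite{Gne08}, later refined in \cite{GPW21}, together with Stirling's formula. The bound in \cite{Gne24} requires a recursive partition of the cube, a monotonicity lemma that controls the depth of the recursion, and a count of the leaves of a tree. Of the two constructions in \cite{Suz26}, the first uses local grids, and the base of its explicit exponential bound grows with $d\delta$. The second avoids this growth by dividing the cube into logarithmic shells, counting lattice points in each shell, and bounding the number of shells.

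These constructions give more than Theorem~\ref{Main} needs. They provide finite families that can be used in algorithms, and for fixed $d$ and small $\delta$ the covers of \cite{Suz26} have fewer than $(2/\delta)^d$ elements. We claim no new bound on the size of covers.
\end{remark}

\begin{remark}
Each of the two parts of $\nu$ has a purpose. The density compensates for the small Lebesgue measure of the corners of large boxes. For $\delta\in(0,1)$, the substitution $y_i=e^{-w_i}$ shows that $\{y\in[0,1]^d:V(y)\ge1-\delta\}$ has Lebesgue measure at most $|\log(1-\delta)|^d/d!$. With a uniformly distributed corner, our argument would therefore lose a term of order $d\log d$ in the exponent. The atom is needed when a box touching the upper boundary of the cube has to be enlarged: if $x_i=1$ for some $i$, then without the atom the set $\{y:y\ge x\}$ would have mass zero.
\end{remark}

\end{document}
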